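\documentclass[11pt,reqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Geometric Convergence of Region Iteration for\\ Convex Singular Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-0.5in}
\begin{abstract}
We prove convergence, with rates, of policy iteration over singular control laws. The policy improvement theorem of Liang, Luo and Yu compares two consecutive laws. It assumes that the old value function is smooth and that the new law is admissible, and it leaves convergence open. For convex finite-horizon problems driven by a diffusion of any dimension, we update the region by zero-order q-functions with a look-ahead. Neither assumption is then needed: each iterate is admissible and improves on its predecessor, the optimal law is the unique fixed point, and the error after $n$ steps is $O(1/n)$. For elliptic, order-preserving models the convergence is geometric, and an error $\eta$ in each update costs only $O(\eta)$. No regularity of the free boundary is used. For stationary one-dimensional problems with unimodal net cost, we show that the original rule converges from every threshold and squares its error every two steps.
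\end{abstract}

\section{Introduction}
In a singular stochastic control problem, the controller moves the state by a monotone process that may jump. Such problems go back to \cite{BC}, and they are the standard models of irreversible decisions such as investment and reinsurance; see \cite{BK} and \cite{YPW}. The optimal policy is usually a waiting region at whose boundary the state is reflected. On a finite horizon this boundary is rarely explicit.

Policy iteration looks for an optimal policy by alternating evaluation and improvement, and it underlies continuous-time reinforcement learning (RL); see \cite{JZ}. For regular drift control, its exponential convergence was proved by \cite{KSS}. For singular control, \cite{LLY} introduced an iteration of regions. They attach two functions $q_0,q_1$ to a singular control law $\Xi$, namely the two terms of the HJB variational inequality evaluated at the value function of $\Xi$. Their new waiting region is
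\begin{equation}\label{old}
\operatorname{int}\{q_1\le0,\ q_0\ge0\}\quad\text{at each time }t<T,\qquad \{q_0>0\}\quad\text{at time }T.
\end{equation}
Their policy improvement (PI) theorem states that this update does not increase the cost, provided that the old value function is smooth enough and the new law is admissible. They point out that the existence of a fixed point and the convergence of the iteration remain open. They prove convergence, without a rate, in one stationary example with constant coefficients.

Later work treats randomized laws (\citealp{LLYb}) and policy gradients (\citealp{LY}). The convergence theorems that we know for iterations of reflection boundaries are stationary. \cite{KM} treat a one-dimensional problem, and \cite{DFX} treat a real option model with geometric Brownian motion and a suitable initial boundary. More is known for optimal stopping. \cite{KS} introduced a look-ahead improvement for finitely many exercise dates; see \cite{CIL} for a related method. \cite{Ba} obtains quadratic convergence of exercise boundaries under a hypothesis that, as noted there, does not hold in general. Factorial rates are known for a fixed entropy or intensity regularization (\citealp{CFL,BHW}), where the limit is the regularized value. \cite{WZ} reach the true value of a multi-dimensional stopping problem by increasing an intensity cap. For linearly growing caps their rate is $1/n$, which is sharp.

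The present paper makes three contributions. First, we give a region iteration for convex finite-horizon problems whose PI theorem requires no smoothness or admissibility assumption on the iterates (Theorem \ref{PI}). The driving diffusion may have any dimension and may degenerate. The waiting regions increase to the optimal one, and the costs converge at rate $1/n$. The update is a continuous-time version of the idea of \cite{KS}, transferred to singular control through the classical connection with stopping (\citealp{KaS,BK}).

Second, we prove that this iteration converges geometrically for elliptic, order-preserving models, uniformly in the initial law and stably under errors (Theorem \ref{geo}). This is our main result. It covers the finite-horizon version of the example of \cite{LLY}, and it extends to coefficients that depend on the controlled state (Theorem \ref{state}). To our knowledge, it is the first convergence rate for an iteration of reflection laws on a finite horizon. The key point is that the volatility of the optimal q-function is comparable to a positive supermartingale. Consequently, a path that nearly triggers an action either triggers it soon or does not come close again (Lemma \ref{escape}).

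Finally, we analyse the rule (\ref{old}) itself. For stationary one-dimensional diffusions with unimodal net cost, we prove global convergence and find its exact order and constant (Theorem \ref{stat}). On a finite horizon it can fail to converge (Subsection \ref{fail}). Our finite-horizon theorems therefore concern the modified rule. They do not cover non-convex problems, or dynamics with arbitrary joint dependence on the state and the accumulated control.

Section \ref{preli} sets up the problem. Section \ref{theory} contains the PI theorem and the convergence rates, and Section \ref{orig} is devoted to the rule (\ref{old}).

\section{Problem Formulation and Threshold Laws}\label{preli}
This section describes the model and expresses the cost of a law through its zero-order q-function.

\subsection{Model and standing assumptions}
Let $B$ be a finite-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Let $Z$ be the $\R^d$-valued solution of
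\[
dZ_r=\mu(Z_r,r)dr+\sigma(Z_r,r)dB_r,\qquad Z_t=z.
\]
We write $p=(z,t)$, $P_r=(Z_r,r)$ and $\mathcal Q=\R^d\times[0,T]\times\R$. The generator of $P$ is denoted by $\mathcal A$, and $\inf\emptyset=\infty$. A singular control is an adapted non-decreasing c\`adl\`ag process $\xi$ with $\xi_{t-}=y$. Its cost is
\begin{equation}\label{cost}
J(p,y;\xi)=\E_p\bigg[\int_t^TH(P_r,\xi_r)dr+F(Z_T,\xi_T)+\int_y^{\xi_T}c(P_{\tau^\xi_v},v)dv\bigg],
\end{equation}
where $\tau^\xi_v=\inf\{r\in[t,T]:\xi_r\ge v\}$.

\begin{remark}
By a change of variables, the last integral is the term $\int c\circ d\xi$ of \cite{LLY}. Their model, with drift and volatility depending on $(x+y,t)$, is the case $d=1$, $Z=X+\xi$. Their operator $-\partial_x+\partial_y$ then becomes $\partial_y$. Discounting is included by multiplying $H,c$ by $e^{-\beta r}$ and $F$ by $e^{-\beta T}$. Data given only for $y\ge0$ are extended by freezing $H_y,F_y,c$ at $y=0$. Coefficients depending on $(x,t)$ are treated in Subsection \ref{ext}.
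\end{remark}

Define the marginal gains from waiting by
\[
g=H_y-\mathcal Ac,\qquad G(z,y)=F_y(z,y)+c(z,T,y).
\]

\begin{assumption}\label{as1}
(a) $\mu$ and $\sigma$ are continuous, and Lipschitz in $z$ uniformly in $t$.\\
(b) $H,H_y,F,F_y,c,c_t,\nabla_zc,\nabla_z^2c$ are continuous and have polynomial growth. If $\mu,\sigma$ are bounded, exponential growth is allowed.\\
(c) $g$ and $G$ are non-decreasing in $y$. For some $K_0>0$, both are positive on
\[
W^\circ:=\{(z,t,y)\in\mathcal Q:y>K_0(1+|z|)\}.
\]
\end{assumption}

When $c$ does not depend on $y$, the monotonicity in (c) means that $H$ and $F$ are convex in $y$. A control is \emph{admissible} if $\xi_T$ has all moments, or all exponential moments in the case of exponential growth. Let $V(p,y)$ be the infimum of (\ref{cost}) over admissible controls.

\begin{definition}
A \emph{threshold law} $\Xi$ is given by a waiting region $W^\Xi=\{(p,y):y>b(p)\}$, where $b$ is upper semicontinuous and $-\infty\le b(z,t)\le K(1+|z|)$ for some $K$. It generates the control
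\begin{equation}\label{gen}
\xi_r=y\vee\max_{t\le r'\le r}b(P_{r'}),
\end{equation}
whose cost is denoted by $J(p,y;\Xi)$.
\end{definition}

Equivalently, $W^\Xi$ is open in $\mathcal Q$, is closed under increasing $y$, and contains a set $\{y>K(1+|z|)\}$. Every threshold law is admissible in the following sense. The process (\ref{gen}) is right-continuous by upper semicontinuity, and it has the required moments. It satisfies $\xi_r\ge b(P_r)$ and is locally constant where this inequality is strict. It is the only solution of this Skorokhod problem. Indeed, any solution $\xi'$ dominates $\xi$, and if $\xi'_r>\xi_r$, then $d\xi'$ charges $\{r'\le r:\xi'_{r'}>\xi_r\}$, where the constraint is not active. Here the waiting region is closed in the direction of the control. For continuous $b$ this agrees with the closure used by \cite{LLY}.

\subsection{Preliminary results}
The material here is classical; compare \cite{KaS} and \cite{BK}. Stopping times take values in $[t,T]\cup\{\infty\}$. For such a time $\theta$, put
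\[
R_v(\theta)=\int_t^{\theta\wedge T}g(P_r,v)dr+G(Z_T,v)1_{\{\theta=\infty\}}.
\]

\begin{lemma}\label{layer}
Let $J^0(p,y)$ be the cost of $\xi\equiv y$. Then $c+\partial_yJ^0=\E_pR_y(\infty)$, and for every admissible $\xi$,
\[
J(p,y;\xi)=J^0(p,y)+\int_y^\infty\E_p\big[R_v(\infty)-R_v(\tau_v^\xi)\big]dv.
\]
\end{lemma}
\begin{proof}
Since $\xi_r\ge v$ if and only if $\tau_v^\xi\le r$, Fubini's theorem gives
\[
J-J^0=\int_y^\infty\E_p\Big[1_{\{\tau^\xi_v\le T\}}\Big(c(P_{\tau^\xi_v},v)+\int_{\tau^\xi_v}^TH_y(P_r,v)dr+F_y(Z_T,v)\Big)\Big]dv.
\]
Apply Dynkin's formula to $c(\cdot,v)$ on $[\tau_v^\xi,T]$. The same formula on $[t,T]$ gives the first assertion.
\end{proof}

For a threshold law, let $\tau_y^\Xi=\inf\{r\in[t,T]:(P_r,y)\notin W^\Xi\}$ and
\[
q_0(p,y;\Xi)=\E_pR_y(\tau_y^\Xi).
\]
The control (\ref{gen}) has $\tau_v^\xi=\tau_v^\Xi$ for $v>y$. Hence $q_0=c+\partial_yJ(\cdot;\Xi)$ for almost every $y$, so $q_0$ is the zero-order q-function of \cite{LLY}. It vanishes outside $W^\Xi$. Next put
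\[
q^*(p,y)=\sup_\theta\E_pR_y(\theta).
\]
This function is non-negative and non-decreasing in $y$. It equals $G^+$ at time $T$ and is positive on $W^\circ$. It is continuous, by the continuous dependence of $Z$ on $p$. Thus $W^*=\{q^*>0\}$ defines a threshold law $\Xi^*$, with exit times $\tau_y^*$.

We use the following standard facts of optimal stopping (\citealp[Chapter I]{PS}). The process
\begin{equation}\label{snell}
q^*(P_r,y)+\int_t^rg(P_{r'},y)dr',\qquad r\in[t,T],
\end{equation}
is a supermartingale, it is a martingale up to $\tau_y^*\wedge T$, and $q_0(\cdot;\Xi^*)=q^*$. (To obtain a continuous reward process, freeze $Z$ at $T$ and pay $G$ at unit rate on $[T,T+1]$.) By Lemma \ref{layer}, $\Xi^*$ is optimal, and
\begin{equation}\label{gap}
J(p,y;\Xi)-V(p,y)=\int_y^\infty\big[q^*(p,v)-q_0(p,v;\Xi)\big]dv.
\end{equation}

\section{Region Iteration with Look-Ahead}\label{theory}
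In this section we define the iteration, prove the PI theorem, and then establish the geometric rate. Assumption \ref{as1} is in force.

\subsection{q-functions with look-ahead}
Let $\mathbb S=(T\mathbb Q\cap[0,T])\cup\{\infty\}$. For $s\in\mathbb S$, let $Q^s(p,y;\Xi)$ be the cost of doing nothing before time $s$ and following $\Xi$ from then on. Put
\[
\theta_y^s=\inf\{r\in[s\vee t,T]:(P_r,y)\notin W^\Xi\},\qquad q_0^s(p,y;\Xi)=\E_pR_y(\theta_y^s).
\]
Upper semicontinuity of $b$ makes $\theta^s_y$ left-continuous in $y$, and hence also $q_0^s$. By Lemma \ref{layer}, $q_0^s=c+\partial_y^-Q^s$. We have $q_0^s=q_0$ for $s\le t$, $q_0^\infty=G$ at time $T$, and
\begin{equation}\label{look}
q_0^s(p,y;\Xi)=\E_p\Big[\int_t^sg(P_r,y)dr+q_0(P_s,y;\Xi)\Big],\qquad t\le s\le T.
\end{equation}

\begin{remark}
By the Markov property, for $s\le T$ the function $Q^s$ is characterized by two conditions. It equals $J(\cdot;\Xi)$ at time $s$, and $Q^s(P_r,y)+\int_t^rH(P_{r'},y)dr'$ is a martingale on $[t,s]$ for every starting point. This martingale characterization involves only uncontrolled paths, and not $\mu$ or $\sigma$. When Dynkin's formula applies to $J$, we have $Q^s=J+\E_p\int_t^sq_1(P_r,y)dr$ with $q_1=H+\mathcal AJ$. Thus $q_0^s$ combines $q_0$ with a time average of $q_1$, but it remains defined when $q_1$ is not.
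\end{remark}

\subsection{The policy improvement result and convergence}
Define the updated law $\mathcal I(\Xi)$ by
\begin{equation}\label{new}
W^{\mathcal I(\Xi)}=\{u(\cdot;\Xi)>0\}\cup W^\circ,\qquad u(p,y;\Xi)=\sup_{s\in\mathbb S,\ v\le y}q_0^s(p,v;\Xi).
\end{equation}
In words, the new law waits if some delay is profitable at the current level of control or at a lower one. By left-continuity, $v$ may be restricted to the rationals below $y$. We call a threshold law \emph{regular} if its boundary is real-valued and continuous, or if $q_0(\cdot;\Xi)\ge0$.

\begin{theorem}\label{PI}
Under Assumption \ref{as1}, let $\Xi_0$ be a regular threshold law and let $\Xi_{n+1}=\mathcal I(\Xi_n)$.\\
(1) Every $\Xi_n$ is a regular threshold law, and
\[
J(\cdot;\Xi_{n+1})\le\inf_{s\in\mathbb S}Q^s(\cdot;\Xi_n)\le J(\cdot;\Xi_n).
\]
(2) The regions $W^{\Xi_n}$, $n\ge1$, increase to $W^*$. For $n\ge1$,
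\[
0\le J(p,y;\Xi_{n+1})-V(p,y)\le\frac Tn\,\E_p\int_y^\infty\max_{t\le r\le T}g^-(P_r,v)\,dv<\infty.
\]
(3) The optimal law $\Xi^*$ is the unique fixed point of $\mathcal I$ among threshold laws.
\end{theorem}

We need two lemmas. The first replaces the use of It\^o's formula in the PI theorem of \cite{LLY}. It also allows an error $\eta$ in the update.

\begin{lemma}\label{comp}
Let $\eta\ge0$, and let $\Xi,\Xi'$ be threshold laws with
\begin{equation}\label{inexact}
\{u(\cdot;\Xi)>\eta\}\cup W^\circ\ \subset\ W^{\Xi'}\ \subset\ \{u(\cdot;\Xi)>0\}\cup W^\circ.
\end{equation}
Then $W^{\Xi'}\subset W^*$ and $q_0(\cdot;\Xi')\ge u(\cdot;\Xi)^+-\eta$.
\end{lemma}
\begin{proof}
The inclusion follows from $u\le q^*$. Fix $(p,y)$ and let $\tau=\tau_y^{\Xi'}$. For stopping times $\theta\le\tau$, put
\[
\Phi(\theta)=\E_p\big[R_y(\theta)+\eta1_{\{\theta=\tau\}}\big].
\]
Let $s\in\mathbb S$ and $v\le y$, and let $\theta_v^s$ refer to $\Xi$. On $\{\tau<\theta_v^s\}$, the strong Markov property gives
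\[
\E_p[R_v(\theta_v^s)-R_v(\tau)\,|\,\mathcal F_\tau]=q_0^s(P_\tau,v;\Xi)\le u(P_\tau,y;\Xi)\le\eta.
\]
Since $R_v\le R_y$, it follows that
\begin{equation}\label{trunc}
q_0^s(p,v;\Xi)\le\Phi(\theta_v^s\wedge\tau).
\end{equation}

Suppose that $\theta\le\tau$ and $\PP(\theta<\tau)>0$. On $\{\theta<\tau\}$ we have $(P_\theta,y)\in W^{\Xi'}$. Hence, on an $\mathcal F_\theta$-measurable subset of positive probability, either $(P_\theta,y)\in W^\circ$, or $q_0^s(P_\theta,v;\Xi)>0$ for one fixed $s\in\mathbb S$ and one fixed rational $v<y$. We prolong $\theta$ on this subset. In the first case we wait until the exit from $W^\circ$, where $g,G>0$. In the second case we restart the rule $\theta_v^s\wedge\tau$ at time $\theta$ and use (\ref{trunc}) at $P_\theta$. In both cases we obtain $\theta'\in[\theta,\tau]$ with $\Phi(\theta')>\Phi(\theta)$.

Now fix $\theta_0\le\tau$, and consider the family of all $\theta\in[\theta_0,\tau]$ with $\Phi(\theta)\ge\Phi(\theta_0)$. It is closed under increasing limits, because $R_y$ is continuous along them and the indicator can only increase. It therefore has a maximal element. To construct one, choose $\theta_{k+1}\ge\theta_k$ in the family so that $\E[\theta_{k+1}\wedge(T+1)]$ is within $2^{-k}$ of its supremum, and pass to the limit. By the previous paragraph, the maximal element is $\tau$. Thus
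\[
q_0(p,y;\Xi')+\eta=\Phi(\tau)\ge\Phi(\theta_0).
\]
Taking $\theta_0=t$ and $\theta_0=\theta_v^s\wedge\tau$ completes the proof.
\end{proof}

\begin{lemma}\label{open}
If $\Xi$ is regular, then $\mathcal I(\Xi)$ is a threshold law.
\end{lemma}
\begin{proof}
Only the openness of $\{u>0\}$ needs proof. Let $u(p,y)>0$. By left-continuity, there is $s$ such that $q_0^s(p,v)>0$ for all $v$ in an open interval below $y$. It suffices to find one such $v$ for which $q_0^s(\cdot,v)$ is lower semicontinuous at $p$.

Let $p_k=(z_k,t_k)\to p$. Drive all the diffusions by the same Brownian motion, and keep them constant before their starting times. Along a subsequence they converge uniformly almost surely. Let $\theta_k$ and $\theta$ be the times $\theta_v^s$ for $p_k$ and $p$. Since $W^\Xi$ is open, $\liminf\theta_k\ge\theta$. In particular, $\theta_k=\infty$ eventually on $\{\theta=\infty\}$.

Suppose that $q_0\ge0$. By the strong Markov property, $q_0^s(p_k,v)$ is at least the expected reward of stopping the $k$-th path at $\theta_k\wedge(\theta\vee t_k)$. These times converge to $\theta$, so $\liminf q_0^s(p_k,v)\ge q_0^s(p,v)$ by uniform integrability.

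Suppose instead that $b$ is continuous. Choose $v$ at which the monotone map $v'\mapsto\theta^s_{v'}$ is $\PP_p$-almost surely continuous; almost every $v$ will do. On $\{\theta\le T\}$, there are then times $r\in[\theta,T]$ arbitrarily close to $\theta$ with $b(P_r)>v$. Hence $\theta_k\to\theta$, and $q_0^s(p_k,v)\to q_0^s(p,v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{PI}]
By the two lemmas and induction, $\Xi_{n+1}$ is a threshold law with
\begin{equation}\label{mono}
q_0(\cdot;\Xi_{n+1})\ge u(\cdot;\Xi_n)^+,\qquad W^{\Xi_{n+1}}\subset W^*.
\end{equation}
In particular, it is regular, and Lemma \ref{layer} gives (1). Moreover, $u(\cdot;\Xi_{n+1})\ge q_0(\cdot;\Xi_{n+1})\ge u(\cdot;\Xi_n)$, so the regions increase from $n=1$ on.

Fix $v$ and write $w_n=q_0(\cdot,v;\Xi_n)$. Let $t=s_0<s_1<\dots<s_k=T$, where $s_1,\dots,s_k$ are the multiples of $T/n$ in $(t,T]$. Then $k\le n$. By (\ref{look}) and (\ref{mono}),
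\[
w_{n+1-j}(P_{s_j})+\int_t^{s_j}g(P_r,v)dr,\qquad j=0,\dots,k,
\]
is a supermartingale. Its first summand is non-negative, and is at least $G(Z_T,v)$ for $j=k$. Round $\tau_v^*$ up to this grid, leaving $\infty$ unchanged. Optional sampling yields
\[
w_{n+1}(p)\ge q^*(p,v)-\frac Tn\,\E_p\max_{t\le r\le T}g^-(P_r,v).
\]
Thus every point of $W^*$ eventually belongs to $W^{\Xi_n}$, and (\ref{gap}) gives the bound in (2). The bound is finite because $g^-=0$ on $W^\circ$.

Finally, $u(\cdot;\Xi^*)=q^*$, so $\Xi^*$ is a fixed point. Any fixed point is regular by Lemma \ref{comp}, and hence equals $\Xi^*$ by (2).
\end{proof}

\subsection{Geometric convergence and stability}
Write $\one=(1,\dots,1)\in\R^d$.

\begin{assumption}\label{as2}
There are constants $\lambda,\Lambda>0$ with the following properties.\\
(a) $\mu,\sigma$ are bounded and uniformly $\frac12$-H\"older in $t$, and $\sigma\sigma^\top\ge\lambda I$. For $j\ne i$, $\mu_i$ is non-decreasing in $z_j$ and the $i$-th row of $\sigma$ does not depend on $z_j$.\\
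(b) $g$ and $G$ are non-increasing in each $z_i$. At every point where $|g|\le\lambda$,
\[
\liminf_{h\downarrow0}h^{-1}\big[g(z-h\one,t,y)-g(z,t,y)\big]\ge\lambda.
\]
(c) $G(z,y)\le\Lambda(1+g^+(z,T,y))$, and
\[
|\arsinh g(z,t,y)-\arsinh g(z',t',y)|\le\Lambda\big(|z-z'|+|t-t'|^{1/2}\big).
\]
\end{assumption}

\begin{remark}
The last sentence of (a) is void when $d=1$, and it holds for coefficients independent of $z$. Condition (c) permits exponential costs. For the running cost $e^{kx}$ with $x=z-y$, constants $k,c,\beta>0$ and no terminal cost, we have
\[
g=e^{-\beta t}\big(\beta c-ke^{k(z-y)}\big),\qquad G=ce^{-\beta T}.
\]
These satisfy all our conditions on $g$ and $G$. This is the finite-horizon version of the example of \cite{LLY}. The conditions also hold for running and terminal costs $x^2$. Both examples extend to dimension $d$ with $x=z_1+\dots+z_d-y$.
\end{remark}

\begin{theorem}\label{geo}
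Under Assumptions \ref{as1} and \ref{as2}, there are $C<\infty$ and $\gamma\in(0,1)$, depending only on the model, with the following property. Let $\eta\in[0,1]$, and let $(\Xi_n)_{n\ge0}$ be threshold laws such that each pair $(\Xi_n,\Xi_{n+1})$ satisfies (\ref{inexact}). Then, for $n\ge2$ and on all of $\mathcal Q$,
\[
0\le q^*-q_0(\cdot;\Xi_n)\le C(\gamma^n+\eta),\qquad
0\le J(\cdot;\Xi_n)-V\le C(1+|z|+|y|)(\gamma^n+\eta).
\]
Moreover, $\{q^*>C(\gamma^n+\eta)\}\subset W^{\Xi_n}\subset W^*$. In particular, the iteration of Theorem \ref{PI}, for which $\eta=0$, converges geometrically.
\end{theorem}

For instance, suppose that $\hat u$ is an estimate of $u$ that is continuous, non-decreasing in $y$, and has uniform error at most $\eta/2$. Then $\{\hat u>\eta/2\}\cup W^\circ$ is a threshold law satisfying (\ref{inexact}).

For the proof, we fix a level $y$ and drop it from the notation. No constant below depends on $y$, and time intervals are truncated at $T$. Put
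\[
w=q^*(\cdot,y),\qquad\tau=\tau_y^*\wedge T,\qquad D=\{(z,t):w(z,t)>0,\ t<T\}.
\]
Let $p,p'$ have parabolic distance $\rho=|z-z'|+|t-t'|^{1/2}$. Assumption \ref{as2}(c) gives $|g(p')-g(p)|\le(1+|g(p)|)\Lambda\rho e^{\Lambda\rho}$. It also gives $|g(p')|\le\sinh(\Lambda\rho)$ whenever $g(p)g(p')\le0$. Since $\mu$ and $\sigma$ are bounded, we obtain
\begin{gather}
\E_p\sup_{t\le r\le t+h}|g(P_r)-g(p)|\le C(1+|g(p)|)\sqrt h,\label{osc}\\
w(p)\le C_0\ \text{ if }g(p)\le0,\qquad\quad\E_p\int_t^Tg^-(P_r)dr\le C_0\ \text{ if }g(p)\ge0.\label{bdd}
\end{gather}
On a small cylinder in $D$, the Dirichlet problem $\mathcal Af=-g$ with boundary values $w$ has a classical solution (\citealp[Chapter 3]{Fr}). It equals $w$ by the martingale property of (\ref{snell}). Hence $w\in C^{2,1}(D)$, and
\begin{equation}\label{N}
N_r=w(P_{r\wedge\tau})+\int_t^{r\wedge\tau}g(P_{r'})dr'
\end{equation}
is a continuous martingale with $d\langle N\rangle_r=1_{\{r<\tau\}}|\sigma^\top\nabla w|^2(P_r)dr$.

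We write $Y=O_{\PP}(x)$ if $\PP_p(|Y|>Kx)\to0$ as $K\to\infty$, uniformly in $p$, in $y$, and in the parameter $\epsilon$ introduced below. The next lemma says that a small gradient stays small.

\begin{lemma}\label{grad}
For $p\in D$,
\[
\sup_{t\le r<\tau}|\nabla w(P_r)|+\int_t^\tau1_{\{|g(P_r)|\le\lambda\}}dr=O_{\PP}(|\nabla w(p)|).
\]
\end{lemma}
\begin{proof}
Let $Z^h$ start from $z-h\one$, and put $P^h_r=(Z^h_r,r)$ and $\Delta=(Z-Z^h)/h$. Taking difference quotients one coordinate at a time, we find
\[
d\Delta^i=\sum_jA_{ij}\Delta^jdr+\Delta^iS_i\,dB,
\]
where $A$ and $S$ are bounded and $A_{ij}\ge0$ for $j\ne i$. Let $d\mathcal E^i=\mathcal E^i(A_{ii}dr+S_idB)$ with $\mathcal E_t^i=1$. The ratios $\Delta^i/\mathcal E^i$ solve a linear system of ordinary differential equations with non-negative coefficients. Hence $\Delta^i\ge\mathcal E^i$, and
\[
\PP\Big(\min_{i,r}\Delta_r^i<k\Big)\le\omega(k),\qquad\omega(0+)=0,
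\]
with $\omega$ independent of $h$ and $p$. The same argument shows that the flow preserves the coordinatewise order. So $w$ is non-increasing in each $z_i$.

By (\ref{snell}), the process
\[
Y_r=\frac1h\Big[w(P_r^h)-w(P_r)+\int_t^r\big(g(P^h_{r'})-g(P_{r'})\big)dr'\Big],
\]
stopped at $\tau$, is a non-negative supermartingale. Let $U_h$ be the supremum over $r<\tau$ of the same expression with $Z^h$ replaced by $Z-kh\one$. On $\{\min\Delta\ge k\}$ we have $U_h\le\sup_{r\le\tau}Y_r$. The maximal inequality gives $\PP(U_h>l)\le\omega(k)+Y_t/l$ for $l>0$. As $h\downarrow0$, we have $Y_t\to|\nabla w(p)|_1$, where $|\cdot|_1$ is the $\ell^1$ norm, and
\[
\liminf U_h\ge U:=k\sup_{r<\tau}\Big[|\nabla w(P_r)|_1+\lambda\int_t^r1_{\{|g(P_{r'})|\le\lambda\}}dr'\Big].
\]
By Fatou's lemma, $\PP(U>l)\le\omega(k)+|\nabla w(p)|_1/l$. Since $k$ and $l$ are arbitrary, the lemma follows.
\end{proof}

Let $\bar\epsilon=C_0+2$. For $0<\epsilon\le\bar\epsilon$, define a local rate and a local time scale by
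\[
a(p)=|g(p)|\vee\epsilon^{1/3},\qquad\varrho(p)=\epsilon/a(p).
\]
Since $\sqrt\varrho\le\epsilon^{1/3}\le a\wedge\bar\epsilon^{1/3}$, the estimate (\ref{osc}) implies
\begin{equation}\label{osc2}
\E_p\sup_{t\le r\le t+K\varrho(p)}|g(P_r)-g(p)|\le C\sqrt K\,a(p),\qquad K>0.
\end{equation}

\begin{lemma}\label{escape}
Let $p\in D$ and $w(p)\le\epsilon\le\bar\epsilon$. The last visit $L=\sup\{r\in[t,\tau):w(P_r)\le\epsilon\}$ satisfies $L-t=O_{\PP}(\varrho(p))$.
\end{lemma}
\begin{proof}
Write $a=a(p)$ and $\varrho=\varrho(p)$.

\emph{Step 1: the gradient becomes small.} Since $w\ge0$, the martingale property and (\ref{osc2}) give
\[
\E|N_{t+\varrho}|\le\epsilon+2\,\E\int_t^{t+\varrho}|g(P_r)|dr\le C\epsilon.
\]
By Doob's inequality, $\sup_{r\le t+\varrho}|N_r|=O_{\PP}(\epsilon)$. Stopping $N$ when $|N|$ reaches a large multiple of $\epsilon$ then shows that $\langle N\rangle_{t+\varrho}=O_{\PP}(\epsilon^2)$.

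Let $\zeta$ be the first time before $\tau$ at which $|\nabla w|\le K\sqrt{\epsilon a}$. On $\{\zeta\wedge\tau>t+\varrho\}$, ellipticity gives $\langle N\rangle_{t+\varrho}\ge\lambda K^2\epsilon^2$. So this event has uniformly small probability for large $K$. Apply Lemma \ref{grad} at time $\zeta$, and note that $\varrho\le\sqrt{\epsilon a}$. We obtain
\begin{equation}\label{flat}
\sup_{t+\varrho\le r<\tau}|\nabla w(P_r)|=O_{\PP}(\sqrt{\epsilon a}),\qquad
I:=\int_t^\tau1_{\{|g(P_r)|\le\lambda\}}dr=O_{\PP}(\sqrt{\epsilon a}).
\end{equation}

\emph{Step 2: reduction to three cases.} It suffices to show that every sequence of triples $(p,y,\epsilon)$ has a subsequence along which
\[
\lim_{K\to\infty}\limsup\PP(L-t>K\varrho)=0.
\]
As $L\le T$, we may assume that $\varrho\to0$. After passing to a subsequence, one of the following cases holds.

(i) \emph{$a^3/\epsilon$ is bounded.} Then $\epsilon\to0$, $a\to0$ and $\sqrt{\epsilon a}=O(\varrho)$. By (\ref{osc2}), $|g(P_r)|\le\lambda$ on $[t,t+K\varrho]$ with probability tending to one. Hence $\PP(\tau-t>K\varrho)\le\PP(I\ge K\varrho)+o(1)$, and (\ref{flat}) concludes this case.

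(ii) \emph{$a^3/\epsilon\to\infty$ and $g(p)=a$.} Let $\nu$ be the first time at which $g\le a/2$. By (\ref{osc}),
\[
\PP(\nu\le t+K\varrho)\le C\sqrt K\big(\sqrt{\epsilon/a^3}+\sqrt\varrho\big)\to0.
\]
The martingale property of $N$ gives $\frac a2\E[\nu\wedge\tau-t]\le\epsilon$. Hence $\PP(\tau-t>K\varrho)\le2/K+o(1)$, which concludes this case.

(iii) \emph{$a^3/\epsilon\to\infty$ and $g(p)=-a$.} This case occupies the last two steps.

\emph{Step 3: $g$ stays negative.} We claim that, along a further subsequence and for some $\delta>0$,
\begin{equation}\label{neg}
\PP\big(g(P_r)\le-\delta a\text{ for all }r\in[t,\tau)\big)\to1.
\end{equation}
Suppose first that $a\to\infty$, and let $\nu$ be the first time at which $g\ge-a/2$. By (\ref{N}) and (\ref{bdd}), $\frac a2\E[\nu\wedge\tau-t]\le\E w(P_{\nu\wedge\tau})\le C_0$. Together with (\ref{osc}), this gives $\PP(\nu<\tau)\le C\sqrt h+2C_0/(ah)$ for every $h>0$. This proves (\ref{neg}).

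Suppose next that $a$ is bounded. Then $a'=a\wedge\lambda$ is comparable to $a$. To reach $-a'/2$ before $\tau$, the process $g(P_r)$ must first hit $-3a'/4$ and then leave $(-a',-a'/2)$ before $\tau$. By (\ref{osc}) and the strong Markov property, this exit takes less time than $ha^2$ with probability at most $C\sqrt h$. Otherwise $I\ge ha^2$. The latter event has vanishing probability by (\ref{flat}), because $\sqrt{\epsilon a}/a^2\to0$. Letting $h\downarrow0$ proves (\ref{neg}).

\emph{Step 4: the drift dominates the noise.} Put $t'=t+\varrho$ and fix $K_1>0$. Consider the event on which the inequality in (\ref{neg}) holds and $|\sigma^\top\nabla w|^2\le K_1\epsilon a$ on $[t',\tau)$. By (\ref{flat}) and (\ref{neg}), the lower limit of its probability tends to one as $K_1\to\infty$. On this event, since $w(P_{t'})\ge0$,
\[
w(P_r)\ge\delta a(r-t')+N_r-N_{t'},\qquad t'\le r<\tau.
\]
By the exponential martingale inequality, outside an event of probability at most $e^{-\delta l/K_1}$,
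\[
N_r-N_{t'}\ge-l\epsilon-\frac{\delta}{2K_1\epsilon}\big(\langle N\rangle_r-\langle N\rangle_{t'}\big)\qquad\text{for all }r\ge t'.
\]
When both inequalities hold, $w(P_r)\ge\frac12\delta a(r-t')-l\epsilon$ on $[t',\tau)$. Hence $L\le t'+2(l+1)\varrho/\delta$. Choosing $K_1$ large and then $l$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geo}]
At the level $y$, write $W_n$ for the slice of $W^{\Xi_n}$, $\tau_n=\tau_y^{\Xi_n}$ and $w_n=q_0(\cdot,y;\Xi_n)$. Put $e_n=w-w_n\ge0$ and $\epsilon_n=\sup_pe_n(p)$.

\emph{Step 1: one-step estimates.} Let $n\ge1$. Lemma \ref{comp} gives $\tau_n\le\tau^*_y$, $w_n\ge-\eta$, $w_n(\cdot,T)\ge G^+-\eta$ and $\epsilon_{n+1}\le\epsilon_n+\eta$. By the martingale property of $N$,
\begin{equation}\label{err}
e_n(p)=\E_p\big[w(P_{\tau_n});\tau_n\le T\big]\le\E_p\big[w(P_{\tau_n});\tau_n<\tau\big]+\eta.
\end{equation}
Since $e_n=w$ outside $W_n$, the number $\epsilon_n$ is the supremum of $w$ outside $W_n$, or zero if there are no such points.

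Let $s\in\mathbb S\cap(t,T]$. By Lemma \ref{comp} and (\ref{N}),
\[
w_{n+1}(p)\ge\E_p\Big[\int_t^sg\,dr+w_n(P_s)\Big]-\eta,\qquad
w(p)=\E_p\Big[\int_t^{s\wedge\tau}g\,dr+w(P_s)1_{\{\tau_y^*>s\}}\Big].
\]
Subtract these, and apply (\ref{err}) at $P_s$ on $\{\tau^*_y>s\}$. If $\theta$ is the first time $r\ge s$ with $P_r\notin W_n$, we get
\begin{equation}\label{step}
e_{n+1}(p)\le\E_p\big[w(P_\theta);\theta<\tau\big]+\E_p\int_{s\wedge\tau}^s|g(P_r)|dr+3\eta.
\end{equation}
Taking $s=T$ in the lower bound for $w_{n+1}$ also shows that $e_{n+1}\le\E_p\int_t^Tg^-dr+2\eta$. Moreover, $e_{n+1}\le w+\eta$. So (\ref{bdd}) yields $\epsilon_n\le\bar\epsilon$ for $n\ge2$.

\emph{Step 2: choice of constants.} By Lemma \ref{escape} and (\ref{osc2}), there are $K,K'$ with the following property. Whenever $p\in D$ and $w(p)\le\epsilon\le\bar\epsilon$, the event
\[
\Omega_0=\Big\{L\le t+K\varrho(p),\ \sup_{t\le r\le t+K\varrho(p)}a(P_r)\le K'a(p)\Big\}
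\]
has probability at least $3/4$. Let $\kappa\in(0,1)$ be a constant to be fixed below, and put $m=\lfloor KK'/\kappa\rfloor+1$.

Fix $n\ge2$ and take $\epsilon=\max_{n\le k\le n+m}\epsilon_k$, which we may assume positive. Then $\epsilon\le\bar\epsilon$ and $\epsilon\le\epsilon_n+m\eta$. Choose a Borel map $s(\cdot)$ with values in $\mathbb S$ such that
\[
s(p)\in[t+\kappa\varrho(p),\,t+2\kappa\varrho(p)]\ \text{ if }t+2\kappa\varrho(p)<T,\qquad s(p)=T\ \text{ otherwise}.
\]

\emph{Step 3: contraction over $m$ steps.} Let $p\in D\setminus W_{n+m}$ and $\theta_1=t$. For $j=1,\dots,m$, on $E_j=\{\theta_j<\tau\}$ define
\[
s_j=s(P_{\theta_j}),\qquad\theta_{j+1}=\inf\{r\in[s_j,T]:P_r\notin W_{n+m-j}\}.
\]
Put $\theta_{j+1}=\infty$ outside $E_j$, and let $E_{m+1}=\{\theta_{m+1}<\tau\}$. On $E_j$ we have $w(P_{\theta_j})=e_{n+m+1-j}(P_{\theta_j})\le\epsilon$. Applying (\ref{step}) at $\theta_1,\dots,\theta_m$ gives
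\begin{equation}\label{sum}
w(p)\le\epsilon\,\PP(E_{m+1})+\sum_{j=1}^m\E\Big[1_{E_j}\int_{s_j\wedge\tau}^{s_j}|g(P_r)|dr\Big]+3m\eta.
\end{equation}

On $E_{m+1}\cap\Omega_0$ we would have $\theta_{m+1}\le L\le t+K\varrho(p)$, and also $\theta_{j+1}-\theta_j\ge\kappa\varrho(p)/K'$ for every $j\le m$. This contradicts the choice of $m$. Hence $\PP(E_{m+1})\le1/4$.

In the sum, use $|g(P_r)|\le a(P_{\theta_j})+|g(P_r)-g(P_{\theta_j})|$. The $j$-th term vanishes unless $\theta_j<\tau<s_j$, which happens for at most one $j$. So the first parts contribute at most $2\kappa\epsilon$ in total. By (\ref{osc2}), each of the second parts contributes at most $C\kappa^{3/2}\epsilon$. Since $m\kappa^{3/2}\to0$ as $\kappa\to0$, we can fix $\kappa$ so that $2\kappa+Cm\kappa^{3/2}\le1/4$.

Thus $w(p)\le\epsilon/2+3m\eta$. At the remaining points outside $W_{n+m}$ we have $w\le\eta$. Therefore
\[
\epsilon_{n+m}\le\tfrac12\epsilon_n+4m\eta,\qquad n\ge2.
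\]
It follows that $\epsilon_n\le C(\gamma^n+\eta)$ with $\gamma=2^{-1/m}$, uniformly in the level. This proves the assertions about $q_0$ and the regions.

\emph{Step 4: the costs.} Since $W^{\Xi_n}\supset W^\circ$, (\ref{err}) gives, at each level $v$,
\[
q^*(p,v)-q_0(p,v;\Xi_n)\le C(\gamma^n+\eta)\,\PP_p\Big(K_0\big(1+\max_r|Z_r|\big)\ge v\Big).
\]
Integrating over $v>y$ in (\ref{gap}) completes the proof.
\end{proof}

\begin{remark}
In (\ref{new}), $u(\cdot;\Xi_n)$ may be replaced by its maximum with $u(\cdot;\Xi_n')$, for any regular threshold law $\Xi_n'$. The proofs of Lemmas \ref{comp} and \ref{open} and of both rates are unchanged. The new law then costs no more than either $\Xi_n$ or $\Xi_n'$. For example, $\Xi_n'$ may be the law proposed by (\ref{old}) whenever that is a regular threshold law.
\end{remark}

\subsection{Extension to state-dependent dynamics}\label{ext}
We now let the control act on the coefficients. Consider the scalar state
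\[
dX_r=\mu(X_r,r)dr+\sigma(X_r,r)dB_r-d\xi_r,\qquad X_{t-}=x,\quad\xi_{t-}=0,
\]
with cost $\E[\int_t^TH(X_r,r)dr+F(X_T)+\int_t^Tc(X_r,r)\circ d\xi_r]$. Here a jump from $x_1$ down to $x_2$ at time $r$ costs $\int_{x_2}^{x_1}c(v,r)dv$. Assume that $\mu,\sigma\in C_b^\infty$ and $\inf\sigma>0$, and that $H,F,c$ are smooth with derivatives of at most exponential growth. Controls are required to have all exponential moments.

Let $\phi_r(x)$ be the uncontrolled flow started at time $t$. It consists of increasing diffeomorphisms (\citealp[Chapter 4]{Ku}). Let $\mathcal A$ be its space-time generator, and put
\[
\chi(x,t)=\E\,\partial_x\phi_T(x),\quad\bar c(x,t)=\int_0^xc(v,t)dv,\quad
\hat g=-\frac{\partial_x(H+\mathcal A\bar c)}{\chi},\quad\hat G=c(\cdot,T)-F'.
\]
The function $\chi$ belongs to $C_b^\infty$ and is bounded away from zero. It equals one if $\mu$ does not depend on $x$. Monotonicity of $\hat g$ and $\hat G$ means convexity of the net costs in the coordinate $\E\phi_T(x)$, in which the uncontrolled state is a martingale.

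\begin{theorem}\label{state}
Suppose that $g(z,t,y)=\hat g(z-y,t)$ and $G(z,y)=\hat G(z-y)$ satisfy Assumptions \ref{as1}(c), \ref{as2}(b) and \ref{as2}(c). Let $W_0=\{x<-K_0\}$ and
\[
W_{n+1}=\Big\{(x,t):\sup_{s\in\mathbb S}\big(c-\partial_x^+Q_n^s\big)(x,t)>0\Big\},
\]
where $Q_n^s$ is the cost of waiting until $s$ and reflecting in $W_n$ afterwards. Then $W_n=\{x<\Gamma_n(t)\}$ with $\Gamma_n\ge-K_0$ lower semicontinuous, and each reflection problem has a unique strong solution. The costs $J_n$ decrease in $n$. For some $C<\infty$ and $\gamma<1$,
\[
0\le J_n(x,t)-V(x,t)\le C(1+|x|)\gamma^n,\qquad n\ge2.
\]
\end{theorem}
\begin{proof}
We use a flow form of the connection with stopping; compare \cite{BoK}.

\emph{Step 1: an auxiliary iteration.} Let $Z$ have volatility $\sigma$ and drift $\mu+\sigma\sigma_x+\sigma^2\chi_x/\chi$. Consider Problem (\ref{cost}) for $Z$, with zero control cost and marginal gains $g,G$. It satisfies Assumptions \ref{as1} and \ref{as2}. Let $\hat\Xi_n$ be the iterates started from $\{y>z+K_0\}$. Since $g,G>0$ on this region, all the iterates contain it and have $q_0\ge0$.

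For a law with $q_0\ge0$, raising $y$ delays the exit and increases the gains. By the strong Markov property, $q_0$ is then non-decreasing in $y$, and so is $q_0^s$. Hence $u=\sup_sq_0^s$. If the slice at $y=0$ has the form $\{z<\Gamma(t)\}$, the same argument with ordered paths shows that $q_0^s(z,t,0)$ is non-increasing in $z$. The level $y=0$ does not meet $W^\circ$. By induction, the slices of $\hat\Xi_n$ at this level are sets $\{z<\Gamma_n(t)\}$ as in the statement. It remains to identify them with $W_n$.

\emph{Step 2: representation of the cost.} For a control $\xi$, put $M_r=\phi_r^{-1}(X_r)$. For fixed $r'$, the difference $\phi_r(M_{r'})-X_r$, $r\ge r'$, solves a linear equation with source $d\xi$. It is therefore non-negative, and it vanishes as long as $\xi$ stays constant. So $M$ is non-increasing, and is constant on the intervals where $\xi$ is constant. By It\^o's formula, the cost of $\xi$ equals
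\[
\bar c(x,t)+\E\Big[\int_t^T(H+\mathcal A\bar c)(X_r,r)dr+F(X_T)-\bar c(X_T,T)\Big].
\]
Insert $X_r=\phi_r(M_r)$, and integrate the derivative along the flow from $M_r$ to $x$. The process $\chi(\phi_r(v),r)\partial_v\phi_r(v)/\chi(v,t)$ is a positive martingale with relative volatility $\sigma_x+\sigma\chi_x/\chi$. Under the measure that it defines, $\phi(v)$ solves the equation of $Z$. Denote the corresponding expectation by $\hat\E_{v,t}$, and let $\tau_v=\inf\{r:M_r\le v\}$. Then
\begin{equation}\label{flow}
J(x,t;\xi)=J^0(x,t)+\int_{-\infty}^x\chi(v,t)\,\hat\E_{v,t}\big[R_0(\infty)-R_0(\tau_v)\big]dv,\qquad c-\partial_xJ^0=\chi\,\hat\E_{x,t}R_0(\infty).
\end{equation}

\emph{Step 3: conclusion.} Reflection at $\Gamma=\Gamma_n$ means that
\[
\xi_r=\max_{t\le r'\le r}\Big(x+\int_t^{r'}\mu\,dr''+\int_t^{r'}\sigma\,dB-\Gamma(r')\Big)^+.
\]
This functional is Lipschitz in the uniform norm, so Picard iteration gives a unique strong solution. It has all exponential moments, because $\Gamma\ge-K_0$. By Step 2, $M$ solves the Skorokhod problem for the barrier $\phi_r^{-1}(\Gamma(r))$. Hence, for $v<x$, $\tau_v$ is the first time at which $\phi_r(v)\ge\Gamma(r)$. The same holds, with times $r\ge s$, for the control delayed until $s$.

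Now (\ref{flow}) gives $c-\partial_x^+Q^s_n=\chi\,q_0^s(\cdot,0;\hat\Xi_n)$. This holds at every $x$: the function $q_0^s$ is non-increasing in $x$ and, by the proof of Lemma \ref{open}, lower semicontinuous, so it is right-continuous. By induction, $W_n=\{x<\Gamma_n(t)\}$. The costs decrease by (\ref{mono}) and (\ref{flow}). Finally, (\ref{flow}), (\ref{err}) and Theorem \ref{geo} give
\[
J_n(x,t)-V(x,t)\le C\gamma^n\int_{-\infty}^x\hat\PP_{v,t}\Big(\max_rZ_r\ge-K_0\Big)dv\le C'(1+|x|)\gamma^n.\qedhere
\]
\end{proof}

\section{Region Iteration without Look-Ahead}\label{orig}
This section returns to the rule (\ref{old}) of \cite{LLY}.

\subsection{A finite-horizon example}\label{fail}
Because $q_0$ vanishes in the action region, the rule (\ref{old}) never enlarges the terminal slice of the waiting region. Take $c=1$, $F(x)=(x^+)^2$, and the initial region $\{x<0\}$. All the terminal slices then equal $\{x<0\}$. For $x\ge1/2$, the terminal condition of \cite{LLY} gives every iterate the cost $x$ at time $T$, whereas $V(x,T)=x-1/4$. So the rule need not converge to the optimum, even from a smooth law in a convex problem. We do not know whether it converges on a finite horizon when the terminal slice is initialized correctly.

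\subsection{The infinite-horizon problem with general coefficients}
Let $dX=\mu(X)dr+\sigma(X)dB-d\xi$, with $\mu,\sigma$ Lipschitz and $\sigma>0$. Let the discount rate be $\beta>0$, the running cost $H(x)$, and the control cost $c(x)\ge0$ of class $C^1$. With $\bar c(x)=\int_0^xc$, define the net cost
\[
\ell=H+\tfrac12\sigma^2c'+\mu c-\beta\bar c.
\]
Let $X^b$ be the state under the law with waiting region $\{x<b\}$, and let $J(x;b)$ be its cost. The q-functions are $q_0=c-J_x$ and $q_1=H+\frac12\sigma^2J_{xx}+\mu J_x-\beta J$. At $x=b$, either one-sided value of $q_1$ may be used.

\begin{assumption}\label{as3}
The function $\ell$ is $C^1$ and tends to $+\infty$ at $\pm\infty$. For some $x_0$, $\ell'<0$ on $(-\infty,x_0)$ and $\ell'>0$ on $(x_0,\infty)$. For some $\beta'<\beta$ and all $x,b$,
\[
\E_x\sup_{r\ge0}e^{-\beta'r}(|H|+|\ell|+|\bar c|)(X_r^b)<\infty.
\]
\end{assumption}

The last condition holds if $\mu,\sigma$ are bounded and the three functions grow polynomially at $-\infty$. Let $\psi$ be the increasing fundamental solution of $\frac12\sigma^2\psi''+\mu\psi'=\beta\psi$.

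\begin{theorem}\label{stat}
Under Assumption \ref{as3}, there is a unique $b^*$ for which $J(\cdot;b^*)$ is a $C^2$ solution of the HJB equation $\min\{q_0,q_1\}=0$. For every $b_0\ne b^*$, the rule $W\mapsto\operatorname{int}\{q_1\le0,\ q_0\ge0\}$, started from $\{x<b_0\}$, generates regions $\{x<b_n\}$. The thresholds $b_n$ alternate around $b^*$ and converge to it, and
\[
\lim_{n\to\infty}\frac{|b_{n+2}-b^*|}{|b_n-b^*|^2}=\frac{\beta\,\psi(b^*)}{\sigma^2(b^*)\,\psi'(b^*)}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the q-functions.} We use the classical theory of linear diffusions, in the spirit of \cite{Al}. By It\^o's formula, $J(x;b)=\bar c(x)+k(x;b)$, where $k(x;b)=\E_x\int_0^\infty e^{-\beta r}\ell(X_r^b)dr$. Let $\mathfrak m$ be the speed density. The following facts are standard (\citealp[Chapter II]{BS}).
\begin{itemize}
\item The function $k(\cdot;b)$ is $C^2$ on $(-\infty,b]$, where it solves $\frac12\sigma^2k''+\mu k'-\beta k=-\ell$. It satisfies $k'(b;b)=0$ and is constant on $[b,\infty)$.
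\item The resolvent density of $X^b$ started at $b$ is proportional to $\psi\mathfrak m$.
\item We have $\beta\int_{-\infty}^b\psi\mathfrak m=\frac12(\sigma^2\psi'\mathfrak m)(b)$.
\end{itemize}
Consequently,
\begin{equation}\label{avg}
A(b):=\beta k(b;b)=\frac{\int_{-\infty}^b\ell\psi\mathfrak m}{\int_{-\infty}^b\psi\mathfrak m},\qquad A'=\alpha(\ell-A),\qquad\alpha:=\frac{2\beta\psi}{\sigma^2\psi'}.
\end{equation}
By the strong Markov property, $k(\cdot;b)-k(\cdot;v)$ is a multiple of $\psi$ on $(-\infty,v\wedge b]$. The multiple is additive, so it has the form $\Pi(b)-\Pi(v)$. For $v<b$, evaluating this identity and its derivative at $v$ gives
\[
k(v;b)-A(v)/\beta=(\Pi(b)-\Pi(v))\psi(v),\qquad k'(v;b)=(\Pi(b)-\Pi(v))\psi'(v).
\]
Hence $\Pi'=A'/(\beta\psi)$, and
\[
q_0(x;b)=(\Pi(x)-\Pi(b))\psi'(x)1_{\{x<b\}},\qquad q_1(x;b)=(\ell(x)-A(b))1_{\{x>b\}}.
\]
The function $(\ell-A)(b)\int_{-\infty}^b\psi\mathfrak m$ is negative for $b\le x_0$ and has derivative $\ell'(b)\int_{-\infty}^b\psi\mathfrak m$. So it has a unique zero $b^*>x_0$. Both $A$ and $\Pi$ decrease strictly before $b^*$ and increase strictly after it. As $b\to-\infty$, we have $A(b)\ge\ell(b)\to\infty$. Since $\psi$ is bounded near $-\infty$, also $\Pi(b)\to\infty$. The formulas for $q_0,q_1$ now give the first assertion.

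\emph{Step 2: the iteration.} If $b>b^*$, then $q_1>0$ on $(b,\infty)$. The new threshold is the unique point below $b^*$ at which $\Pi$ equals $\Pi(b)$.

If $b<b^*$, then $q_0\ge0$ everywhere and $\ell(b)<A(b)$. The new threshold is the unique $b'>b$ with $\ell(b')=A(b)$. Since $A(b)>A(b^*)=\ell(b^*)$, we have $b'>b^*$. For $x\in(b,b']$, the number $A(x)$ is a weighted average of $A(b)$ and of smaller values of $\ell$. So $A(x)<A(b)$, and integration by parts gives
\[
\beta\big(\Pi(b')-\Pi(b)\big)=\frac{A(b')-A(b)}{\psi(b')}+\int_b^{b'}\big(A(x)-A(b)\big)\frac{\psi'(x)}{\psi(x)^2}dx<0.
\]
Thus the next threshold $b''$ lies in $(b,b^*)$. The map $b\mapsto b''$ is continuous on $(-\infty,b^*)$, so its iterates increase to $b^*$. The intermediate thresholds $b'$ then converge to $b^*$ as well.

\emph{Step 3: the rate.} By (\ref{avg}), $A'(b)\sim\alpha(b^*)\ell'(b^*)(b-b^*)$ as $b\to b^*$, where $\ell'(b^*)>0$. The equations $\ell(b')=A(b)$ and $\Pi(b'')=\Pi(b')$ therefore give
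\[
b'-b^*\sim\tfrac12\alpha(b^*)(b^*-b)^2,\qquad b^*-b''\sim b'-b^*.
\]
Any two consecutive steps consist of one step of each kind, which proves the limit.
\end{proof}

In the example of \cite{LLY}, $\mu,\sigma,c$ are constant and $H$ is exponential, so Assumption \ref{as3} holds. Theorem \ref{stat} recovers their convergence result and adds the exact rate, with limit $\beta/(\sqrt{\mu^2+2\beta\sigma^2}-\mu)$.

\end{document}
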